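# A Local Averaging Proof of the Data Density Condition for Learning-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederer, Capone, Beckers, Umlauft and Hirche have shown that a small fill distance of the training data limits the contribution of Gaussian process uncertainty to a Lyapunov derivative. Their proof passes through a Kronecker product formula for the posterior and a spectral estimate for a block kernel matrix. In this paper, we prove the same theorem, with the same constants, from the second moments of one scalar random variable, which is a projected average of nearby measurements. No kernel matrix is formed or inverted. Changing the direction of the projection also gives the best possible constant in the underlying variance bound.

**Keywords:** Gaussian processes, posterior variance, fill distance, learning-based control

## 1. Introduction

A stability certificate for a controller with a learned model depends on where the training data lie. For Gaussian process (GP) models with correlated outputs, the main theorem of Lederer et al. (2021, Theorem 5) makes this dependence explicit. If $M$ samples are close enough to the current state and input, then the uncertain terms of the Lyapunov derivative stay below prescribed bounds. The $\rho$-gap and the data selection method of that paper rest on this theorem.

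Its difficulty lies in bounding a posterior variance. For a single output, Williams and Vivarelli (2000) give bounds that use the nearest one or two samples. Bounds that use all samples in a small region appear in Kandasamy et al. (2016), Shekhar and Javidi (2018, Proposition 3) and Lederer et al. (2019, Corollary 3.1). Lederer et al. (2020, Theorem 1) turn such a bound into a data density condition for control-affine systems by means of Gershgorin's theorem. The only proof of the multiple-output theorem known to us is the original one, which extends this approach in four steps:

1. The posterior of each latent function is expressed with Kronecker products.
2. Distant samples are discarded, using the monotonicity of the posterior variance in the data.
3. A quadratic form in the inverse of the remaining block matrix is bounded through the largest eigenvalue of that matrix.
4. This eigenvalue is bounded by Gershgorin's theorem.

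In this work, we instead average $M$ nearby measurements and project the average onto a single direction. One application of the law of total variance then replaces the first three steps. The fourth shrinks to a Cauchy–Schwarz inequality for two columns of the known system matrix. Since no eigenvalue estimate intervenes, the argument also yields a sharp constant.

The tools are classical. Bounding the error of an optimal predictor by that of a convenient linear one is standard in kriging and scattered data approximation (Stein, 1999; Wu and Schaback, 1993), and is used with noisy data by, e.g., Wang et al. (2020). Local averaging is a basic method of nonparametric regression (Stone, 1977), and our weighted Cauchy–Schwarz inequality is the one behind Schur's test. Our contribution is to show that these tools suffice for the multiple-output theorem, and to identify the sharp constant.

Section 2 fixes the setting, and Section 3 describes the GP model. Section 4 states the theorem and its sharpening, which Section 5 compares in an example. Section 6 concludes, and the appendices contain the complete proofs.

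## 2. Problem Statement

Following Lederer et al. (2021), we study the system

$$\dot x=Af(z),\qquad z=(x,u)\in\mathbb X\times\mathbb U\subset\mathbb R^{d_x}\times\mathbb R^{d_u}.$$

The matrix $A\in\mathbb R^{d_x\times d_f}$ is known and has entries $a_{m,n}$ and columns $a_n$. The function $f=(f_1,\dots,f_{d_f})$ is unknown.

**Assumption 1.** The data set $\mathbb D_N$ consists of inputs $z^{(j)}$ and targets
$$y^{(j)}=Af(z^{(j)})+\epsilon^{(j)},\qquad j=1,\dots,N,$$
where the noise vectors $\epsilon^{(j)}\sim\mathcal N(0,\Sigma_{\rm on})$ are independent of each other and of $f$.

A control law $\pi$, which may depend on time and on the data, is assessed with a Lyapunov function $V(x,t)$. We write $\tilde z=(x,\pi(x))$ for the closed-loop test point. The question is how close to $\tilde z$ the samples must be for the uncertainty about $f$ to have a small effect on $\dot V$.

## 3. Gaussian Process Regression

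**Assumption 2.** The functions $f_n$ have independent GP priors with arbitrary means and squared exponential kernels
$$k_n(z,z')=s_{f_n}^2\exp\left(-\tfrac12(z-z')^T\Lambda_n^{-1}(z-z')\right),\qquad \Lambda_n\succ0 .$$

As usual, the training inputs are treated as fixed when the posterior is formed. The posterior mean and variance of $f_i$ are

$$\mu_i(z)=\mathrm E\big[f_i(z)\mid y^{(1)},\dots,y^{(N)}\big],\qquad \sigma_i^2(z)=\operatorname{Var}\big(f_i(z)\mid y^{(1)},\dots,y^{(N)}\big).$$

We need no closed-form expression for either. We use only the basic fact that a conditional variance in a jointly Gaussian family does not depend on the observed values. Thus $\sigma_i^2$ is a deterministic function of $z$ and the training inputs. A bound proved for every fixed $z$ therefore also holds at the data-dependent point $\tilde z$. We abbreviate $\tilde\sigma_i(x)=\sigma_i(\tilde z)$.

## 4. Control-Based Data Density Conditions

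For constants $\beta>0$ and $\gamma_i\ge0$, define

$$\dot V_{\sigma_i}(x,t)=\big(\sqrt\beta\,\tilde\sigma_i(x)+\gamma_i\big)\,\big|(\nabla_xV(x,t))^Ta_i\big|. \tag{1}$$

Wherever the errors satisfy $|f_i-\mu_i|\le\sqrt\beta\,\sigma_i+\gamma_i$ for all $i$, the Lyapunov derivative exceeds the value predicted by the mean model by at most $\sum_i\dot V_{\sigma_i}$. With this in mind, Lederer et al. (2021) take particular values $\beta(\delta,\tau)$ and $\gamma_i(\delta,\tau)$ from a preliminary uniform error bound with confidence parameter $\delta$ and grid constant $\tau$. Our results hold for all values of $\beta$ and $\gamma_i$, so we neither use nor reprove that bound.

Data density is measured as follows.

**Definition 1** (Lederer et al., 2021). For $1\le M\le N$, the weighted $M$-fill distance $\tilde\phi_i(x,\mathbb D_N)$ is the least $\varphi\ge0$ such that at least $M$ indices $j$ satisfy
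$$(\tilde z-z^{(j)})^T\Lambda_i^{-1}(\tilde z-z^{(j)})\le\varphi^2 .$$

The main theorem turns a bound on this distance into a bound on (1).

**Theorem 2** (Lederer et al., 2021, Theorem 5). *Let Assumptions 1 and 2 hold, and fix $i$, $x$ and $t$. Suppose that $\sqrt\beta\,\tilde\sigma_i(x)>\gamma_i$, and that $\xi_i(x,t)\ge0$ satisfies*

$$\dot V_{\sigma_{i,0}}^2(x,t):=4\beta s_{f_i}^2\big|(\nabla_xV(x,t))^Ta_i\big|^2>\xi_i^2(x,t). \tag{2}$$

*Set*

$$\bar\phi_i^2(x,t)=-\log\left(1-\frac{\xi_i^2(x,t)}{\dot V_{\sigma_{i,0}}^2(x,t)}\right),\qquad \theta_i^2=\log\frac{s_{f_i}^2\|a_i\|_2^2}{c},$$

*where*

$$c=\max_{m=1,\dots,d_x}\sum_{n=1}^{d_f}|a_{m,n}|\,\|a_n\|_1s_{f_n}^2+\frac{\lambda_{\max}(\Sigma_{\rm on})}{M}.$$

*If $\tilde\phi_i^2(x,\mathbb D_N)\le\bar\phi_i^2(x,t)+\theta_i^2$, then $\dot V_{\sigma_i}(x,t)\le\xi_i(x,t)$.*

The original statement assumes the hypotheses for all $x\in\mathbb X$ and asserts the conclusion for all $x\in\mathbb X$ with probability at least $1-\delta$. It follows at once, because Theorem 2 holds at every point and for every realization of the data. We keep the original symbol $\theta_i^2$, although this number is typically negative.

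The proof, given in Appendix A, predicts $f_i(\tilde z)$ from a multiple of $a_i^T\bar y$, where $\bar y$ is the average of the $M$ nearest targets. Averaging divides the noise variance by $M$, and $a_i$ is the direction in which $f_i$ enters the measurements. This direction reproduces the published constant. A better one also suppresses the other components and the noise.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with $s_{f_i}^2>0$ and $a_i\ne0$. Define*

$$C=\sum_{n=1}^{d_f}s_{f_n}^2a_na_n^T+\frac{\Sigma_{\rm on}}M,\qquad \vartheta_i^2=\log\big(s_{f_i}^2\,a_i^TC^+a_i\big),$$

*where $C^+$ is the pseudoinverse of the $d_x\times d_x$ matrix $C$. Then*

$$\tilde\sigma_i^2(x)\le s_{f_i}^2\left(1-\exp\big(\vartheta_i^2-\tilde\phi_i^2(x,\mathbb D_N)\big)\right), \tag{3}$$

*with equality if $N=M$ and all training inputs coincide. Moreover, $\vartheta_i^2\ge\theta_i^2$, and Theorem 2 remains true with $\vartheta_i^2$ in place of $\theta_i^2$.*

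Hence (3) is the best variance bound that uses only the $M$-fill distance of the data. For a single output, repeated measurements at one point already serve as the extremal configuration in Kandasamy et al. (2016), and (3) reduces to the squared exponential case of Lederer et al. (2019, Corollary 3.1). Proposition 3 is not needed for Theorem 2.

## 5. Evaluation on an Example

We take the matrix from the simulations of Lederer et al. (2021),

$$A=\begin{bmatrix}1&0\\-1&1\end{bmatrix},$$

and choose unit signal variances and $\Sigma_{\rm on}=\sigma_{\rm on}^2I$. With $\eta=\sigma_{\rm on}^2/M$, we obtain

$$c=3+\eta,\qquad C=\begin{bmatrix}1+\eta&-1\\-1&2+\eta\end{bmatrix},\qquad e^{\theta_2^2}=\frac1{3+\eta},\qquad e^{\vartheta_2^2}=\frac{1+\eta}{1+3\eta+\eta^2}.$$

The condition of Theorem 2 can hold only if $\bar\phi_2^2+\theta_2^2\ge0$. This forces $\xi_2^2/\dot V_{\sigma_{2,0}}^2\ge2/3$, however dense the data are. In contrast, $\vartheta_2^2\to0$ as $M\to\infty$. The sharpened density condition can therefore be met for any ratio in $(0,1)$, given enough samples close to $\tilde z$.

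## 6. Conclusion

The data density condition of Lederer et al. (2021) follows from comparing the GP posterior with a single projected local average. Projecting onto $a_i$ gives the published constant, and projecting onto $C^+a_i$ gives the sharp variance bound.

## Appendix A. Data Density Condition via Local Averaging

**Proof of Theorem 2.** By Section 3, we may regard $\tilde z$ as fixed. Put
$$F=f_i(\tilde z),\qquad \phi=\tilde\phi_i(x,\mathbb D_N),\qquad \kappa=s_{f_i}^2e^{-\phi^2/2}.$$
Condition (2) gives $s_{f_i}^2>0$ and $a_i\neq0$, so $c>0$. Subtracting a linear function $L$ of the targets from $F$ does not change its conditional variance. The law of total variance therefore gives

$$\tilde\sigma_i^2(x)\le\operatorname{Var}(F-L). \tag{4}$$

Choose $M$ samples within the fill distance $\phi$ of $\tilde z$, and denote averages over these samples by a bar. Then $\bar y=\sum_na_n\bar f_n+\bar\epsilon$ is a sum of independent terms. Averaging kernel values gives $\operatorname{Cov}(F,\bar f_i)\ge\kappa$ and $\operatorname{Var}\bar f_n\le s_{f_n}^2$. Hence $Y=a_i^T\bar y$ satisfies

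$$\operatorname{Cov}(F,Y)\ge\kappa\|a_i\|_2^2,\qquad \operatorname{Var}Y\le\sum_ns_{f_n}^2(a_i^Ta_n)^2+\frac{a_i^T\Sigma_{\rm on}a_i}M\le c\,\|a_i\|_2^2. \tag{5}$$

The last step uses the Cauchy–Schwarz inequality $(a_i^Ta_n)^2\le\|a_n\|_1\sum_m|a_{m,n}|\,a_{m,i}^2$ and the definition of $c$.

Taking $L=\kappa Y/c$ in (4), and using (5) and the hypothesis on $\phi$, we find

$$\tilde\sigma_i^2(x)\le s_{f_i}^2-\frac{2\kappa^2\|a_i\|_2^2}{c}+\frac{\kappa^2\|a_i\|_2^2}{c}
=s_{f_i}^2\big(1-e^{\theta_i^2-\phi^2}\big)\le s_{f_i}^2\big(1-e^{-\bar\phi_i^2}\big)=\frac{\xi_i^2}{4\beta\,|(\nabla_xV)^Ta_i|^2}.$$

Since $\gamma_i<\sqrt\beta\,\tilde\sigma_i(x)$, it follows that $\dot V_{\sigma_i}\le2\sqrt\beta\,\tilde\sigma_i(x)\,|(\nabla_xV)^Ta_i|\le\xi_i$. ∎

## Appendix B. Sharp Variance Bound

**Proof of Proposition 3.** Keep $F$, $\phi$, $\kappa$ and $\bar y$ as in Appendix A. Since $C\succeq s_{f_i}^2a_ia_i^T$, the vector $a_i$ is orthogonal to the null space of $C$ and so lies in its range. Thus $v=C^+a_i$ satisfies $Cv=a_i\ne0$, and $q:=a_i^Tv=v^TCv$ is positive.

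The decomposition of $\bar y$ into independent terms gives $\operatorname{Cov}(F,v^T\bar y)\ge\kappa q$ and $\operatorname{Var}(v^T\bar y)\le v^TCv=q$. With $L=\kappa v^T\bar y$, inequality (4) yields

$$\tilde\sigma_i^2(x)\le\operatorname{Var}(F-L)\le s_{f_i}^2-\kappa^2q=s_{f_i}^2\big(1-e^{\vartheta_i^2-\phi^2}\big),$$

which is (3). From this bound, the end of the proof of Theorem 2 applies unchanged with $\vartheta_i^2$ in place of $\theta_i^2$.

Now let $N=M$, and let all training inputs coincide. Both moment bounds are then equalities. In addition, for every $j$,

$$\operatorname{Cov}\big(y^{(j)},F-L\big)=\kappa a_i-\kappa Cv=0 .$$

By joint Gaussianity, $F-L$ is independent of the targets. Hence (4) is an equality, and so is (3).

Finally, the last inequality in (5) says that $a_i^TCa_i\le c\|a_i\|_2^2$. The Cauchy–Schwarz inequality for the form defined by $C$ then gives

$$\|a_i\|_2^4=(a_i^TCv)^2\le(a_i^TCa_i)\,q\le c\,\|a_i\|_2^2\,q .$$

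Thus $q\ge\|a_i\|_2^2/c$, which means $\vartheta_i^2\ge\theta_i^2$. ∎
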